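# Sharp Sparsity Thresholds for Estimation of High Dimensional Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed acyclic graphs (DAGs) describe how the components of a system act on one another, and the order of the components is often known. For this setting, Shojaie and Michailidis gave conditions for recovering a Gaussian DAG on $p=n^a$ nodes from $n$ observations. They require partial correlations of order at least $n^{-(1-\xi)/2}$ on the edges, and allow $o(n^{1/2})$ parents per node. We show that the number of parents can be proportional to $n$. For $a>1$, the critical proportion is exactly $\xi/(\xi+2a-2)$ whenever $a\ge 1+\xi/2$ or $\xi>1/2$. For the remaining exponents we locate it within a factor of two. No bound is placed on eigenvalues, variances, edge weights or numbers of children, and the observations need not be Gaussian. The results follow from a finite sample theorem, which also gives the order of the minimax sample size. The estimators use subset search.

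## 1 Introduction

Many systems in biology and the social sciences consist of components that act on one another without feedback. A directed acyclic graph (DAG) records these actions by joining each variable to its direct causes, or parents. When the variables are measured over time or follow a known hierarchy, their order is given, and the task is to decide which earlier nodes are parents of each node. We ask how many parents a node may have if this is to be done without error from $n$ observations on $p\gg n$ variables. Throughout, $d$ denotes the largest number of parents.

Shojaie and Michailidis (2010, Theorem 4.3) studied this problem for the adaptive lasso. They take Gaussian variables, $p=O(n^a)$, conditional variances bounded below, and partial correlations of order at least $n^{-(1-\xi)/2}$ on the edges. They require $d=O(n^b)$ with $b<\min(\xi,1/2)$, and $o(n^{1-2b}/\log n)$ edges in total. Their proof also treats the eigenvalues of the covariance matrix as uniformly bounded. Under bounded eigenvalues, Lee, Lee and Lin (2019) allow $d$ of order $n/\log p$, with weights as small as a multiple of $(\log p/n)^{1/2}$.

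More recent work avoids eigenvalue conditions. Misra, Vuffray and Lokhov (2020) recover undirected Gaussian graphs of degree $d$ and smallest partial correlation $\kappa$ from $O(d\kappa^{-2}\log p)$ observations. Daskalakis, Kandiros and Yao (2025) prove an analogue for DAGs with equal error variances. Shin, Kang, Lee and Park (2026) recover Gaussian parent sets in polynomial time from order $d+\Sigma_{\max}\Omega_{\max}A_{\min}^{-2}\log p$ observations. Here $\Sigma_{\max}$ and $\Omega_{\max}$ are the largest diagonal entries of the covariance and precision matrices, and $A_{\min}$ is the smallest absolute weight. All these guarantees need at least order $d\log(p/d)$ observations for a node with $d$ independent parents.

Smaller samples are known to suffice for a single regression on independent Gaussian covariates. If the standardized coefficients are at least $\tau$ in magnitude, the corresponding term is of order $d\log(p/d)/\log(1+d\tau^2)$ (Wang, Wainwright and Ramchandran, 2010; Rahnama Rad, 2011). For approximate recovery of binary coefficients, Reeves, Xu and Zadik (2019) identify the constant as 2. These arguments use the fact that omitting many variables increases the residual variance by a large amount. In a DAG this can fail.

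In this paper, we show that the condition
$$
n\ \ge\ d+(2+\epsilon)\,\frac{d\log(ep/d)}{\log(1+d\tau^2)} \tag{1.1}
$$
governs recovery in ordered linear DAGs, however ill-conditioned. Here $\tau^2=\pi^2/(1-\pi^2)$, with $\pi$ the weakest partial correlation. Imposed node by node, (1.1) is sufficient if $n\tau^2$ and $n$ exceed a multiple of $\log p$ and $d\le(1/2-\epsilon)n$. The last restriction relaxes to $d\le(1-\epsilon)n$ when $n\tau^4$ also exceeds a multiple of $\log p$. The constant 2 cannot be reduced. These statements hold for all sub-Gaussian errors with bounded densities, and the estimators need neither the numbers of parents nor the variances. They are not lasso estimators, and in general take exponential time. Under the assumptions of Shojaie and Michailidis, a polynomial time variant suffices.

## 2 Representation of Ordered Graphs

### 2.1 The Latent Variable Model

We observe $n$ independent copies of $X=(X_1,\dots,X_p)$, $p\ge2$, where
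$$
X_i=\sum_{j<i}A_{ij}X_j+\sigma_iZ_i,\qquad \sigma_i>0.
$$
The latent variables $Z_i$ are independent, with mean zero and variance one. Let $pa_i=\{j:A_{ij}\ne0\}$, $d_i=|pa_i|$ and $d=\max_i d_i$. The *signed graph* is the matrix $\operatorname{sign}(A)$.

Write $\underline l=\{1,\dots,l\}$, and let $\mathbb R^T$ be the vectors in $\mathbb R^p$ supported on $T$. Let $A_i$ be the $i$th row of $A$, regarded as a column vector, and put $B_i=e_i-A_i$. The covariance matrix $\Sigma$ defines an inner product $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, in which the vectors $B_i/\sigma_i$ are orthonormal. In particular,
$$
\|e_i-\theta\|_\Sigma^2=\sigma_i^2+\|\theta-A_i\|_\Sigma^2,\qquad\theta\in\mathbb R^{\underline{i-1}}. \tag{2.1}
$$

### 2.2 The Strength of an Edge

The precision matrix of the first $i-1$ variables, padded with zeros, is $\Omega^i=\sum_{k<i}\sigma_k^{-2}B_kB_k^\top$. For $j<i$, define
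$$
\omega_{ij}^2=\Omega^i_{jj}=\sum_{k<i}B_{kj}^2/\sigma_k^2,\qquad \tau_{ij}=\frac{|A_{ij}|}{\sigma_i\omega_{ij}} .
$$
We call $\tau_{ij}$ the *strength* of the edge $j\to i$. Let $\pi_{ij}$ be the partial correlation of $X_i$ and $X_j$ given the other predecessors of $i$.

**Lemma 2.1.** *Let $j<i$.*

*(i) Every $u\in\mathbb R^{\underline{i-1}}$ satisfies $\Omega^i\Sigma u=u$. The vector $z_j=\Omega^ie_j/\omega_{ij}$ satisfies $\|z_j\|_\Sigma=1$ and $\langle z_j,u\rangle_\Sigma=u_j/\omega_{ij}$. Hence $|u_j|\le\omega_{ij}\|u\|_\Sigma$.*

*(ii) $\tau_{ij}^2=\pi_{ij}^2/(1-\pi_{ij}^2)$.*

*(iii) If all edges have strength at least $\lambda\in(0,1]$, then $\sum_{k<i}|B_{kj}|/\sigma_k\le3\omega_{ij}/\lambda$.*

*Proof.* The vectors $B_k/\sigma_k$, $k<i$, form an orthonormal basis of $\mathbb R^{\underline{i-1}}$, which gives (i). Reading $\pi_{ij}$ from $\Omega^{i+1}$ gives $\pi_{ij}=A_{ij}/(\sigma_i\omega_{i+1,j})$. Since $\omega_{i+1,j}^2=\omega_{ij}^2+A_{ij}^2/\sigma_i^2$, (ii) follows.

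For (iii), put $x_k=|B_{kj}|/\sigma_k$ and $y_k=(\sum_{l\le k}x_l^2)^{1/2}$. A nonzero $x_k$ is at least $\lambda y_{k-1}$, so $y_k+y_{k-1}\le3x_k/\lambda$. From $x_k^2=y_k^2-y_{k-1}^2$ we get $x_k\le3(y_k-y_{k-1})/\lambda$, and the sum telescopes. ∎

**Remark 2.2.** We read the partial correlation in assumption (A-2) of Shojaie and Michailidis as $\pi_{ij}$. If later variables were also conditioned on, no estimator could be uniformly consistent. Indeed, take Gaussian $X_1=Z_1$, $X_2=hX_1+Z_2$ and $X_3=X_1+X_2+Z_3$. All three such partial correlations stay away from zero as $h\to0$, but $h=1/n$ cannot be told from $h=0$.

## 3 Constrained Estimation of DAGs

### 3.1 Problem Formulation

Residual sums of squares alone can carry little information about the parents. Let $X_j=Z_j$ for $j<d$, and
$$
X_d=Z_d-\sum_{j<d}X_j,\qquad X_{d+1}=\sqrt2\,\tau\sum_{j\le d}X_j+Z_{d+1}.
$$
Each edge into node $d+1$ has strength at least $\tau$. Yet deleting all $d$ of them raises the residual variance by only $2\tau^2$.

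We therefore constrain the nonzero coefficients of a candidate to be large relative to its residual error. Lower bounds on coefficients are also exploited by Gao, Tai and Aragam (2023), and normalization by estimated conditional variances by Misra et al. (2020). Here the purpose of the constraint is to limit the number of candidates near the truth.

Fix $0<\epsilon\le1/4$ and a tuning parameter $0<\lambda\le1$. For $1\le s<\min(n,p)$, let $\lambda(s)$ be the smallest number such that
$$
\lambda(s)\ge\lambda,\qquad (n-s)\log\{1+s\lambda(s)^2\}\ge(2+\epsilon)\,s\log(ep/s). \tag{3.1}
$$

For a set $I$ of observations, let $\mathcal X_I$ be the data matrix, $S_I=\mathcal X_I^\top\mathcal X_I/|I|$ and $\|u\|_I^2=u^\top S_Iu$. We write $\|u\|_n$ when $I$ is the whole sample.

Given parent sets for the nodes $k<i$, regress each such node on its parents by least squares, using the observations in $I$. Let $\hat A_k$ be the coefficient vector and $\hat B_k=e_k-\hat A_k$. Let $\hat\sigma_k^2$ be the residual sum of squares divided by its degrees of freedom. Let $G_k$ be the inverse of the parent block of $\mathcal X_I^\top\mathcal X_I$, padded with zeros. Define
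$$
w_{ij}^2=\sum_{k<i}\hat B_{kj}^2/\hat\sigma_k^2,\qquad
\hat\Omega^i=\sum_{k<i}\big(\hat\sigma_k^{-2}\hat B_k\hat B_k^\top-G_k\big). \tag{3.2}
$$

### 3.2 Estimation Algorithms

**Algorithm 1** (with a constant $R\ge1$).

1. Split the sample into blocks $I_1,I_2$ of size $\lceil(1-\epsilon)n/2\rceil$ and a remainder $I_3$. Set $\widehat{pa}_1=\emptyset$.
2. For $i=2,\dots,p$:

   2.1. Using the estimated parent sets, compute $w_{ij}$ from $I_1$ and $\hat\Omega^i$ from $I_2$.

   2.2. Minimize $t>0$ over pairs $(\theta,t)$ such that $\theta\in\mathbb R^{\underline{i-1}}$ has $s\le(1/2-\epsilon)n$ nonzero entries and
   $$
   |\theta_j|\ge\lambda(s)w_{ij}t/4\ \text{ whenever }\theta_j\neq0,\qquad \|e_i-\theta\|_{I_1}\le t, \tag{3.3}
   $$
   $$
   \|e_i-\theta\|_n\le Rt. \tag{3.4}
   $$
   Break ties lexicographically in $\theta$.

   2.3. With this pair, set $\check A_i=\theta+\hat\Omega^iS_{I_3}(e_i-\theta)$. Select $j$ as a parent, with the sign of $\check A_{ij}$, if $|\check A_{ij}|>\lambda w_{ij}t/8$.

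If a program is infeasible, or a selected set has more than $(1/2-\epsilon)n$ elements, the algorithm returns the empty graph.

Step 2.3 is a bias correction in the manner of Zhang and Zhang (2014). Ndaoud and Tsybakov (2020) combine such a correction with sample splitting and thresholding for independent designs. Reusing the fits of earlier nodes to find the parents of the next is an idea found in Shin et al. (2026).

Splitting the sample would ordinarily lose the constant in (1.1). Constraint (3.4) prevents this by using all $n$ observations to exclude distant candidates. We show that the solution nevertheless coincides, with high probability, with a function of $I_1$ alone. The correction can therefore treat $I_2$ and $I_3$ as fresh data.

Nodes with more than $n/2$ parents call for a procedure without splitting.

**Algorithm 2.** Set $\widehat{pa}_1=\emptyset$. For $i=2,\dots,p$:

1. Compute $w_{ij}$ from the whole sample, using the estimated parent sets.
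2. For each $T\subseteq\underline{i-1}$ with $|T|\le(1-\epsilon)n$, regress node $i$ on $T$. Let $\hat\theta^T$ be the coefficient vector, and $t_T^2$ the residual sum of squares divided by $n-|T|$.
3. Call $T$ admissible if $|\hat\theta^T_j|\ge\lambda(|T|)w_{ij}t_T/4$ for all $j\in T$. Select an admissible set with smallest $t_T$, with the signs of $\hat\theta^T$.

### 3.3 Computational Complexity

Step 2.2 of Algorithm 1 is a convex program once the support and signs are fixed, but there are exponentially many such choices. Algorithm 2 also enumerates subsets. Every other step takes time polynomial in $n$ and $p$. Proposition 4.2 gives a case in which the search can be omitted.

## 4 Theoretical Properties

### 4.1 Assumptions

Fix $K\ge1$.

- **(B-0)** Each $Z_i$ has a density bounded by $K$, and $\mathrm E\exp(xZ_i)\le\exp(K^2x^2/2)$ for all real $x$.
- **(B-1)** $d\le(1-\epsilon)n$.
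- **(B-2)** Every edge $j\to i$ has strength $\tau_{ij}\ge\lambda(d_i)$.

Gaussian models satisfy (B-0) with $K=1$. Assumption (B-2) says that all strengths are at least $\lambda$, and that (1.1) holds at each node for its own number of parents and its own weakest edge.

### 4.2 Consistency of DAG Estimation

**Theorem 4.1 (Exact Recovery).** *There are positive constants $R,C_0,c_0$, depending only on $K$ and $\epsilon$, such that the following hold under (B-0)–(B-2).*

*(i) If $d\le(1/2-\epsilon)n$ and $n\lambda^2\ge C_0\log p$, then Algorithm 1 returns the signed graph with probability at least $1-\exp(-c_0n\lambda^2)$.*

*(ii) If $n\lambda^4\ge C_0\log p$, then Algorithm 2 returns the signed graph with probability at least $1-\exp(-c_0n\lambda^4)$.*

This and the remaining results are proved in the Appendix.

For standardized variables, assumption (A-1) of Shojaie and Michailidis says that $\sigma_i^2\ge\nu\operatorname{var}(X_i)$. This forces $1+d\tau^2\le1/\nu$ at a node with $d$ independent parents of strength $\tau$, and so excludes the cases that determine the constant in (1.1). When it holds, no search is needed.

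**Proposition 4.2 (Recovery in Polynomial Time).** *Suppose (B-0) holds, $d\le(1/2-\epsilon)n$ and $n\lambda^2\ge C_0\log p$. Suppose also that $\sigma_i^2\ge\nu\operatorname{var}(X_i)$ for all $i$, and that all strengths are at least $\lambda\nu^{-1/2}$. Then the conclusion of Theorem 4.1(i) holds with step 2.2 replaced by $(\theta,t)=(0,\|e_i\|_n)$.*

This by-product is close to the parent recovery theorem of Shin et al. (2026). It differs in normalizing each edge separately and in allowing non-Gaussian errors.

### 4.3 Sharpness of the Conditions

The two terms of (1.1) appear separately in the necessary conditions of Wang et al. (2010). Continuous weights make them add.

**Theorem 4.3 (Lower Bound).** *Fix any latent distributions satisfying (B-0). Let $1\le d<p$ and $d\tau^2\ge1$. For every estimator there is a model with at most $d$ parents per node, and all strengths at least $\tau$, whose edge set is recovered with probability at most*
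$$
e^{-n}+C^n(d\tau^2)^{(n-d+1)_+/2}\binom{p-1}{d}^{-1},
$$
*where $C$ depends only on $K$.*

If $n$, $d\tau^2$ and $p/d$ tend to infinity, this bound tends to zero whenever $n+1\le d+(2-\epsilon)d\log(p/d)/\log(d\tau^2)$. In the scaling of Shojaie and Michailidis, the two theorems give the following.

**Corollary 4.4 (Sparsity Threshold).** *Fix $a>1$, $0<\xi\le1$, $0<\kappa<1$ and $\gamma>0$, and let $p=n^{a+o(1)}$. Consider all models satisfying (B-0), with $d\le\gamma n$ and $|\pi_{ij}|\ge\kappa n^{-(1-\xi)/2}$ on every edge. Put*
$$
\gamma^*=\frac{\xi}{\xi+2(a-1)}.
$$
*Take $\lambda=\kappa n^{-(1-\xi)/2}$ and $\epsilon$ sufficiently small. There is $c>0$ such that the following hold.*

*(i) If $\gamma<\min(\gamma^*,1/2)$, Algorithm 1 errs with probability at most $\exp(-cn^\xi)$ for large $n$.*

*(ii) If $\gamma<\gamma^*$ and $\xi>1/2$, Algorithm 2 errs with probability at most $\exp(-cn^{2\xi-1})$ for large $n$.*

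*(iii) If $\gamma>\gamma^*$, the worst-case error probability of every estimator tends to one.*

Thus $\gamma^*$ is the exact threshold if $a\ge1+\xi/2$ or $\xi>1/2$, and in particular for every $\xi$ once $a\ge5/4$. For example, with $n^2$ nodes and partial correlations bounded away from zero, the limit is $n/3$ parents.

Part (i) uses only $p\le n^{a+o(1)}$, so it covers every model allowed by Theorem 4.3 of Shojaie and Michailidis. It removes their bound on the total number of edges, the restriction $b<\min(\xi,1/2)$, assumption (A-1) and Gaussianity. It also raises their error exponent from $n^\zeta$, $\zeta<\xi$, to $n^\xi$.

**Corollary 4.5 (Minimax Sample Size).** *Let $1\le d\le(p-1)/2$ and $0<\tau\le1$. Consider all Gaussian models with at most $d$ parents per node and strengths at least $\tau$. The smallest sample size permitting recovery with probability $9/10$ throughout this class is, up to universal constant factors,*
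$$
d+\frac{\log p}{\tau^2}+\frac{d\log(ep/d)}{\log(1+d\tau^2)}.
$$

### 4.4 Choice of the Tuning Parameter

Given an error level $\alpha\in(0,1)$, take $\lambda^2=\max(C_0,c_0^{-1})\log(p/\alpha)/n$, provided this is at most one. Algorithm 1 then recovers any model covered by Theorem 4.1(i) with probability at least $1-\alpha$. This choice involves no knowledge of the graph, the strengths or the variances.

## 5 Conclusion

With a known ordering, a DAG can be recovered when the number of parents is a fixed proportion of the sample size. Wherever our bounds meet, the critical proportion is the same for all latent distributions considered, and ill-conditioning does not reduce it.

Two questions remain. When $\xi\le1/2$ and $1<a<1+\xi/2$, we show only that the threshold lies between $1/2$ and $\gamma^*<1$. We also make no claim that the threshold can be reached in polynomial time.

## Appendix: Technical Proofs

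Constants $c,C>0$ depend only on $K$ and $\epsilon$, and may change from line to line. The constant $C_0$ is chosen last. In proving upper bounds we may therefore assume $n\lambda^2\ge1$ and $|I_3|\ge\epsilon n/2$. Unit vectors are taken with respect to $\|\cdot\|_\Sigma$, and $\mathcal Z_k$ denotes the vector of sampled values of $Z_k$ in the block under discussion.

For a unit vector $u$, the variable $u^\top X$ is a linear combination of the $Z_k$ whose squared coefficients sum to one. It therefore satisfies the moment bound in (B-0). Its density is at most $\sqrt2K$, by the theorem of Rogozin and Ball (Rudelson and Vershynin, 2015, Theorem 1.2).

We use three standard sub-Gaussian inequalities (Vershynin, 2018, Theorems 2.8.1, 4.6.1 and 6.2.1).

- **(T1)** For unit vectors $u,v$ and $0<\delta\le1$, $\operatorname{pr}\{|u^\top(S_I-\Sigma)v|>\delta\}\le2e^{-c|I|\delta^2}$.
- **(T2)** For a subspace $V$ and $x\ge0$, with probability at least $1-e^{-x}$, all unit $u\in V$ satisfy $|I|\,\|u\|_I^2\le C(|I|+\dim V+x)$.
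- **(T3)** For a fixed orthogonal projection $P$ of rank $r$ and $\delta>0$, $\operatorname{pr}(|\mathcal Z_k^\top P\mathcal Z_k/r-1|\ge\delta)\le2e^{-cr\min(\delta,\delta^2)}$.

The first lemma is a net argument of the kind used by Rudelson and Vershynin (2009).

**Lemma A.1.** *Let $\dim V=s+1\le r=|I|$ and $0<\eta\le1$. The probability that some unit $u\in V$ has $\|u\|_I\le\eta$ is at most $\{C\log(e/\eta)\}^r\eta^{r-s}$. If $r-s\ge\epsilon n/2$, then for any $L>0$ this is at most $e^{-Ln}$ for a suitable $\eta=\eta(L,K,\epsilon)$.*

*Proof.* For a fixed unit $u$, the vector $\mathcal X_Iu$ has density at most $(\sqrt2K)^r$. Hence $\operatorname{pr}(\|u\|_I\le2\eta)\le(C\eta)^r$. By (T2), all unit $u\in V$ satisfy $\|u\|_I\le M=C\log(e/\eta)$, except with probability $\eta^r$.

Take a maximal $(\eta/M)$-separated subset of the unit sphere of $V$. Comparing volumes with a spherical shell bounds its size by
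$$
(2M/\eta+1)^{s+1}-(2M/\eta-1)^{s+1}\le2(s+1)(3M/\eta)^s.
$$
Outside the exceptional event, a unit vector with $\|u\|_I\le\eta$ yields a point of this set with norm at most $2\eta$. A union bound finishes the proof. ∎

The next lemma is the mistake-bound covering argument of Zhang (2002).

**Lemma A.2.** *Fix $i$ and $r,\mu>0$, and put $\ell=\lfloor4r^2/\mu^2\rfloor$. There is a non-random set $\mathcal N$ of at most $\binom{2p+\ell}{\ell}\le p^{3\ell}$ vectors with the following property. For every $u\in\mathbb R^{\underline{i-1}}$ with $\|u\|_\Sigma\le r$, some $u'\in\mathcal N$ satisfies $|u_j-u_j'|<\mu\omega_{ij}/2$ for all $j<i$.*

*Proof.* Start from $u'=0$. While some $j$ has $|\langle z_j,u-u'\rangle_\Sigma|\ge\mu/2$, add $\pm\mu z_j/2$ to $u'$, using the sign of that inner product. Each step lowers $\|u-u'\|_\Sigma^2$ by at least $\mu^2/4$, so there are at most $\ell$ steps. The result is determined by a multiset of at most $\ell$ signed indices, and has the stated property by Lemma 2.1(i). ∎

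Fix a node $i$. Call a pair $(\theta,t)$ with $t>0$ *separated* if $\theta\in\mathbb R^{\underline{i-1}}$ has $s\le(1-\epsilon)n$ nonzero entries, each satisfying $|\theta_j|\ge\lambda(s)\omega_{ij}t/8$.

**Lemma A.3.** *Assume (B-0) and (B-1).*

*(a) For each $R\ge1$ there is $\rho(R)\ge1$, depending also on $K$ and $\epsilon$, such that with probability at least $1-e^{-n}$, every separated pair with $\|e_i-\theta\|_n\le Rt$ satisfies $\|e_i-\theta\|_\Sigma\le\rho(R)t$.*

*(b) There is $\rho_1=\rho_1(K,\epsilon)\ge2$ with the following property. If $n\lambda^2\ge\rho_2^2\log p$, then with probability at least $1-e^{-n}$, every separated pair with*
$$
s\le(1/2-\epsilon)n,\qquad\|e_i-\theta\|_{I_1}\le t,\qquad\|e_i-\theta\|_\Sigma\le\rho_2t
$$
*satisfies $\|e_i-\theta\|_\Sigma\le\rho_1t$.*

*Proof.* Let $\mathcal T(s,\rho)$ be the non-random family of supports of size $s$ of separated pairs with $\|e_i-\theta\|_\Sigma\le\rho t$. For such a pair, $u=(\theta-A_i)/t$ has norm at most $\rho$, by (2.1). Apply Lemma A.2 with $\mu=\lambda(s)/8$. An index $j\notin pa_i$ lies in the support exactly when $|u'_j|>\mu\omega_{ij}/2$. The rest of the support is one of at most $2^n$ subsets of $pa_i$. Thus
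$$
\log|\mathcal T(s,\rho)|\le n+\log\binom{2p+\ell}{\ell},\qquad \ell=\lfloor256\rho^2/\lambda(s)^2\rfloor. \tag{A.1}
$$

We claim that for $\rho\ge2$,
$$
\log|\mathcal T(s,\rho)|\le Cn+(1-\epsilon/6)(n-s)\log\rho. \tag{A.2}
$$
This is trivial for $s=0$. Otherwise put $H=s\log(ep/s)$ and $D=1+s\lambda(s)^2$. By (3.1), $H\le(n-s)\log D/(2+\epsilon)$. If $D\le\rho^{2+\epsilon/2}$, then (A.2) follows from $\log\binom ps\le H$.

Suppose instead that $D>\rho^{2+\epsilon/2}$. Then $g=256\rho^2/(D-1)$ satisfies $g\le512D^{-\epsilon/5}$ and $\ell\le gs$. The function $x\log\{e(1+2p/x)\}$ is increasing, so
$$
\log\binom{2p+\ell}{\ell}\le gs\log\Big\{e\Big(1+\frac{2p}{gs}\Big)\Big\}\le gH+gs\log(1+2/g)\le(g+\sqrt{2g})H.
$$
The right side is at most $CD^{-\epsilon/10}\,n\log D$, and hence at most $Cn$. This proves (A.2).

For (a), consider a separated pair with support $T$ of size $s$ such that
$$
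\|e_i-\theta\|_n\le Rt,\qquad e^{l-1}t<\|e_i-\theta\|_\Sigma\le e^lt,
$$
where $l\ge1+\log R$ is an integer. Then $T\in\mathcal T(s,e^l)$, and $\mathbb R^{T\cup\{i\}}$ contains a unit vector with $\|u\|_n\le Re^{1-l}$. By Lemma A.1, (A.2) and $n-s\ge\epsilon n$, such a pair exists with probability at most
$$
e^{Cn+(1-\epsilon/6)(n-s)l}(Cl)^n(Re^{1-l})^{n-s}\le\exp\{n(C+\log R+\log l-\epsilon^2l/6)\}.
$$
For large enough $l_0=l_0(R,K,\epsilon)$, the sum over $s<n$ and $l>l_0$ is at most $e^{-n}$. Take $\rho(R)=e^{l_0}$.

For (b), (A.1) gives $\log|\mathcal T(s,\rho_2)|\le n+768\rho_2^2\lambda^{-2}\log p\le769n$. There are thus at most $e^{770n}$ relevant supports $T$, and each has $|I_1|-|T|\ge\epsilon n/2$. Apply Lemma A.1 to each $\mathbb R^{T\cup\{i\}}$ with $L=771$, and take $\rho_1=\max(2,1/\eta)$. This value does not depend on $\rho_2$. ∎

From here on, the least squares fits and the quantities in (3.2) are computed from the **true** parent sets. Let $Q_T$ be the inverse of the block $\Sigma_{TT}$, padded with zeros. Then
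$$
v^\top Q_Tv=\sup\{(u^\top v)^2:u\in\mathbb R^T,\ \|u\|_\Sigma\le1\}. \tag{A.3}
$$
By Lemma 2.1(i), $(Q_T)_{jj}\le\omega_{ij}^2$ for $T\subseteq\underline{i-1}$.

**Lemma A.4.** *Assume (B-0), that all strengths are at least $\lambda$, and that $|I|-d\ge\epsilon n/2$. Let $0<\delta\le\lambda/4$. Except with probability $Cp^2e^{-cn\delta^2}$, the fits on $I$ satisfy, for all indices,*
$$
|\hat\sigma_k^2/\sigma_k^2-1|\le\delta,\qquad|\hat B_{kj}-B_{kj}|\le|B_{kj}|/4,\qquad\omega_{ij}/2\le w_{ij}\le2\omega_{ij}.
$$

*Proof.* Let $\mathcal F_k$ be generated by $\mathcal Z_1,\dots,\mathcal Z_k$. By Lemma A.1, the event $\mathcal E_k=\{G_k\preceq Cn^{-1}Q_{pa_k}\}\in\mathcal F_{k-1}$ has probability at least $1-e^{-n}$. For fixed $v$, the vector $f_k(v)=-\mathcal X_IG_kv$ is $\mathcal F_{k-1}$-measurable, and
$$
v^\top(\hat B_k-B_k)/\sigma_k=f_k(v)^\top\mathcal Z_k,\qquad\|f_k(v)\|_2^2=v^\top G_kv. \tag{A.4}
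$$
For $j\in pa_k$, we have $\|f_k(e_j)\|_2^2\le C\omega_{kj}^2/n$ on $\mathcal E_k$. On that event, except with conditional probability $2e^{-cn\delta^2}$,
$$
|\hat B_{kj}-B_{kj}|\le\delta\sigma_k\omega_{kj}\le|B_{kj}|/4.
$$
For other $j$ the error is zero. This gives the second assertion. The first is (T3), applied conditionally on $\mathcal F_{k-1}$. The third follows from the first two, term by term. ∎

**Lemma A.5.** *Under the conditions of Lemma A.4 with $I=I_2$, fix $j<i$ and $\theta\in\mathbb R^{\underline{i-1}}$. Except with probability $Cp^2e^{-cn\delta^2}$,*
$$
\big|\theta_j+e_j^\top\hat\Omega^iS_{I_3}(e_i-\theta)-A_{ij}\big|\le13\,\delta\,\omega_{ij}\|e_i-\theta\|_\Sigma .
$$

*Proof.* Put $\omega=\omega_{ij}$, $u=(e_i-\theta)/\|e_i-\theta\|_\Sigma$ and $v=S_{I_3}u$. Since $\Omega^i\Sigma B_i=0$, Lemma 2.1(i) gives $\Omega^i\Sigma(e_i-\theta)=A_i-\theta$. We must therefore bound $|e_j^\top(\hat\Omega^iv-\Omega^i\Sigma u)|$ by $13\delta\omega$.

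For $k<i$, let
$$
a_k=B_{kj}/\sigma_k,\qquad b_k=B_k^\top v/\sigma_k,\qquad\bar b_k=B_k^\top\Sigma u/\sigma_k.
$$
Then $\sum a_k^2=\omega^2$ and $\sum\bar b_k^2\le1$. Except with probability $Cpe^{-cn\delta^2}$,
$$
|e_j^\top\Omega^i(v-\Sigma u)|\le\delta\omega,\qquad|b_k-\bar b_k|\le\delta,\qquad v^\top Q_{pa_k}v\le C\quad(k<i). \tag{A.5}
$$
The first two bounds are (T1). The third follows from (A.3), the inequality $|u'^\top v|\le\|u'\|_{I_3}\|u\|_{I_3}$ and (T2).

Condition on observations in $I_3$ satisfying (A.5). On the block $I_2$, put $\alpha_k=f_k(e_j)^\top\mathcal Z_k$ and $\beta_k=f_k(v)^\top\mathcal Z_k$. By (A.4), $e_j^\top(\hat\Omega^i-\Omega^i)v=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$
\mathrm I=\sum_{k<i}(a_k\beta_k+b_k\alpha_k),\qquad\mathrm{II}=\sum_{k<i}(\alpha_k\beta_k-e_j^\top G_kv),
$$
$$
\mathrm{III}=\sum_{k<i}(\sigma_k^2/\hat\sigma_k^2-1)(a_k+\alpha_k)(b_k+\beta_k).
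$$
The vector $f_k(e_j)$ vanishes unless $j\in pa_k$, in which case $\omega_{kj}\le\min(\omega,|a_k|/\lambda)$. Hence, on $\mathcal E_k$,
$$
\|f_k(e_j)\|_2\le Cn^{-1/2}\min(\omega,|a_k|/\lambda),\qquad\|f_k(v)\|_2\le Cn^{-1/2}.
$$

Multiply the $k$th summands of I and II by the indicator of $\mathcal E_k$. This changes the sums with probability at most $pe^{-n}$. The resulting summands are martingale differences, because $\mathrm E(\alpha_k\beta_k\mid\mathcal F_{k-1})=e_j^\top G_kv$.

Those of I are conditionally sub-Gaussian. Their variance parameters have deterministic bounds with sum at most
$$
\frac Cn\sum_k\big(a_k^2+\bar b_k^2\omega^2+\delta^2a_k^2/\lambda^2\big)\le C\omega^2/n.
$$
Those of II are centred products of conditionally sub-Gaussian variables. Their conditional moment generating functions are at most $\exp(Cx^2h_k^2)$ for $|x|h_k\le c$, where $h_k=n^{-1}\min(\omega,|a_k|/\lambda)$. Moreover, $\sum h_k^2\le\omega^2/(n\lambda)^2\le\omega^2/n$.

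Both sums thus have moment generating function at most $\exp(Cx^2\omega^2/n)$ for $|x|\le cn/\omega$. Taking $|x|$ to be a small multiple of $n\delta/\omega$ shows that each exceeds $\delta\omega$ in absolute value with probability at most $2e^{-cn\delta^2}$.

Finally, outside an event of the stated probability, the conclusions of Lemma A.4 hold and $|\beta_k|\le\delta$ for all $k$. The Cauchy–Schwarz inequality and Lemma 2.1(iii) then give
$$
|\mathrm{III}|\le4\delta\sum_k|a_k|(|\bar b_k|+2\delta)\le4\delta\omega(1+6\delta/\lambda)\le10\delta\omega.
$$
Adding the first bound in (A.5) completes the proof. ∎

**Proof of Theorem 4.1(i).** We bound the probability that step $i$ fails when given the true parent sets of earlier nodes. If no such failure occurs for any $i$, induction shows that the algorithm is correct.

Take $\rho_1$ from Lemma A.3(b), and set
$$
R=2\rho_1,\qquad\rho_2=\rho(R),\qquad\delta=\lambda/(256\rho_1),\qquad C_0\ge\rho_2^2.
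$$
Let $F$ be the feasible set in step 2.2. Define $F^*$ in the same way, but with (3.4) replaced by $\|e_i-\theta\|_\Sigma\le\rho_2t$. Thus $F^*$ depends only on the observations in $I_1$.

Almost surely, any set of at most $|I_1|$ columns of $\mathcal X_{I_1}$ is linearly independent. On both $F$ and $F^*$, $t$ is therefore bounded away from zero and has compact sublevel sets. Let $(\theta^*,t^*)$ minimize $t$ over $F^*$, with the same tie-breaking rule. Set it to $(0,1)$ if $F^*$ is empty.

Except with probability $Cp^3e^{-cn\lambda^2}$, all of the following hold:

- both conclusions of Lemma A.3, and those of Lemma A.4 on $I_1$;
- $\|B_i\|_{I_1}\le2\sigma_i$;
- $\|e_i-\theta^*\|_{I_2\cup I_3}\le2\|e_i-\theta^*\|_\Sigma$;
- the bound of Lemma A.5 at $\theta^*$, for every $j<i$.

The last two statements follow from (T1) and Lemma A.5 by conditioning on $I_1$. We work on this event.

By (B-2) and $w_{ij}\le2\omega_{ij}$, the pair $(A_i,2\sigma_i)$ belongs to $F^*$. Hence $t^*\le2\sigma_i$. Since $w_{ij}\ge\omega_{ij}/2$, all pairs in $F\cup F^*$ are separated. Lemma A.3(a) then gives $F\subseteq F^*$, and Lemma A.3(b) gives $\|e_i-\theta^*\|_\Sigma\le\rho_1t^*$.

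It follows that $\|e_i-\theta^*\|_{I_2\cup I_3}\le Rt^*$. Together with (3.3), this shows that $(\theta^*,t^*)$ satisfies (3.4). The minimizer over the larger set $F^*$ thus lies in $F$, and is the pair $(\theta,t)$ computed by the algorithm. It satisfies
$$
\|e_i-\theta\|_\Sigma\le\rho_1t,\qquad|A_{ij}|\ge\lambda\omega_{ij}t/2\quad(j\in pa_i). \tag{A.6}
$$
By Lemma A.5,
$$
|\check A_{ij}-A_{ij}|\le26\delta\rho_1w_{ij}t<\lambda w_{ij}t/8\qquad(j<i).
$$
Every nonzero $A_{ij}$ has magnitude at least $\lambda w_{ij}t/4$, so step 2.3 returns the right set and signs. The total failure probability is at most $Cp^4e^{-cn\lambda^2}$, which gives the theorem for large $C_0$. ∎

**Proof of Theorem 4.1(ii).** Again it suffices to study step $i$ with the true earlier parent sets. Rescale $X_i$ so that $\sigma_i=1$. Put $\rho=\rho(1)$ and $\mu=\lambda/(16\rho)$.

Consider vectors $\theta\in\mathbb R^{\underline{i-1}}$ with $\|\theta-A_i\|_\Sigma\le r$ whose nonzero entries satisfy $|\theta_j|\ge\mu\omega_{ij}$. Let $\mathcal S(r)$ be the family of their supports of size at most $(1-\epsilon)n$. Applying Lemma A.2 to $\theta-A_i$ expresses each support as $\{j:|A_{ij}+u_j'|>\mu\omega_{ij}/2\}$. Hence
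$$
|\mathcal S(r)|\le p^{12r^2/\mu^2}. \tag{A.7}
$$
In particular, $\log|\mathcal S(2\rho)|\le Cn\lambda^2/C_0$, which is at most $n$ for large $C_0$.

On the event of Lemma A.4 with $\delta=\lambda/4$, the set $pa_i$ is admissible, its coefficients have the right signs, and $t_{pa_i}\le2$. On the same event, every admissible $T$ gives a separated pair $(\hat\theta^T,t_T)$ with $\|e_i-\hat\theta^T\|_n\le t_T$. On the event of Lemma A.3(a), the selected set therefore satisfies
$$
1\le\|e_i-\hat\theta^T\|_\Sigma\le\rho t_T\le2\rho.
$$
Consequently,
$$
T\in\mathcal S(2\rho),\qquad|\hat\theta^T_j|\ge2\mu\omega_{ij}\quad(j\in T). \tag{A.8}
$$

By Lemma A.1, with probability at least $1-e^{-n}$, we have $\|u\|_n\ge\eta\|u\|_\Sigma$ on the span of $A_i$ and $\mathbb R^T$, for every $T\in\mathcal S(2\rho)$. Here $\eta$ depends only on $K$ and $\epsilon$. This event involves only the first $i-1$ columns of the data matrix $\mathcal X$. Condition on columns for which it holds.

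Let $\bar\theta^T$ be the least squares coefficient vector of $\mathcal XA_i$ on the columns in $T$. By (A.3), $\hat\theta^T_j-\bar\theta^T_j$ is sub-Gaussian with variance parameter at most $C\omega_{ij}^2/n$. All these differences, for $T\in\mathcal S(2\rho)$, are at most $\mu\omega_{ij}$ in magnitude, except with probability $2p|\mathcal S(2\rho)|e^{-cn\lambda^2}$. Outside this event, any set satisfying (A.8) belongs to the conditionally non-random family
$$
\mathcal S'=\{T\in\mathcal S(2\rho):|\bar\theta^T_j|\ge\mu\omega_{ij}\text{ for all }j\in T\}.
$$

Take $T\in\mathcal S'$ with $T\ne pa_i$, and put $r_T=\|\bar\theta^T-A_i\|_\Sigma$. Then $T\in\mathcal S(r_T)$. Applying Lemma 2.1(i) to an index in the symmetric difference of $T$ and $pa_i$ gives $r_T\ge\mu$.

Let $P_T$ project onto the orthogonal complement of the columns in $T$. Put $\chi_T=\mathcal Z_i^\top P_T\mathcal Z_i/(n-|T|)$ and $g_T=\mathcal X(A_i-\bar\theta^T)$. Then $\|g_T\|_2^2\ge\eta^2nr_T^2$, and
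$$
t_T^2=\frac{\|g_T\|_2^2+2g_T^\top\mathcal Z_i}{n-|T|}+\chi_T,\qquad t_{pa_i}^2=\chi_{pa_i}.
$$
If $t_T\le t_{pa_i}$, then either $|g_T^\top\mathcal Z_i|\ge\|g_T\|_2^2/4$, or one of $\chi_T,\chi_{pa_i}$ differs from one by at least $\eta^2r_T^2/4$. By sub-Gaussianity and (T3), this has probability at most
$$
6e^{-cn\min(r_T^2,r_T^4)}\le6e^{-cn\mu^2r_T^2}.
$$
Group the sets according to $l\mu^2\le r_T^2<(l+1)\mu^2$. By (A.7), the probability that any of them has $t_T\le t_{pa_i}$ is at most
$$
\sum_{l\ge1}6\,p^{12(l+1)}e^{-cn\mu^4l}.
$$
For large $C_0$, this and the earlier exceptional probabilities, summed over $i$, total at most $\exp(-c_0n\lambda^4)$. ∎

**Proof of Proposition 4.2.** Since $\nu\le1$, all strengths are at least $\lambda$. The vector $\theta=0$ is non-random, so Lemma A.5 applies. By (T1), $t=\|e_i\|_n$ is within a factor of two of $\|e_i\|_\Sigma$, except with probability $2e^{-cn}$. Parents satisfy $|A_{ij}|\ge\lambda\omega_{ij}\|e_i\|_\Sigma$. Thus (A.6) holds, and the proof of Theorem 4.1(i) applies from that point. ∎

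**Proof of Theorem 4.3.** Let $X_j=Z_j$ for $j<p$, and $X_p=\sum_{j\in T}b_jX_j+Z_p$. Draw $T$ uniformly among the subsets of $\underline{p-1}$ of size $d$, and $b$ uniformly from $[\tau,2\tau]^d$. The strengths are the $b_j$. It suffices to bound the average probability of finding $T$.

Put $D=d\tau^2$ and $l=\min(n,d-1)$. Let $y$ be the last column of the data. Let $q_T(y)$ be its density given $T$ and the other columns, with $b$ integrated out.

Write $f$ for the density of $Z_p$, and let $b'$ be an independent copy of $b$. Given $b$ and $b'$, the variable $W=\sum_{j\in T}(b_j-b'_j)X_j$ has density at most $\sqrt2K/\|b-b'\|_2$. Hence
$$
\mathrm E\{f(Z_p+W)\mid b,b'\}\le\sqrt2K\min(1,\|b-b'\|_2^{-1}).
$$
By independence of the observations, $\mathrm E\,q_T(y)\le(\sqrt2K)^n\,\mathrm E\|b-b'\|_2^{-l}$.

The volume of a Euclidean ball gives $\operatorname{pr}(\|b-b'\|_2\le x)\le(x/x_0)^d$, where $x_0^2=D/(2\pi e)$. Therefore
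$$
\mathrm E\|b-b'\|_2^{-l}\le\frac d{d-l}\,x_0^{-l}\le(l+1)x_0^{-l}.
$$
Also $\operatorname{var}(X_p)\le5D$. By Markov's inequality and (T2), with probability at least $1-e^{-n}$,
$$
q_T(y)\le C^nD^{-l/2},\qquad\|y\|_2^2\le CnD.
$$
The second inequality defines a ball of volume at most $C^nD^{n/2}$. Given the other columns and any randomization, the regions of $y$ on which the estimator returns different sets are disjoint. Integrating over these regions and averaging over $T$ bounds the probability of success by
$$
e^{-n}+C^nD^{(n-l)/2}\binom{p-1}d^{-1}.
$$
Finally, $n-l=(n-d+1)_+$. ∎

**Proof of Corollary 4.4.** Let $\gamma<\gamma^*$, and take $\epsilon$ so small that $(2+\epsilon)\gamma(a-1)<(1-\gamma)\xi$. We show that $\lambda(s)=\lambda$ for all $s\le\gamma n$ when $n$ is large.

If $s\le n/\log^2n$, then
$$
s^{-1}(n-s)\log(1+s\lambda^2)\ge\tfrac12(1-\gamma)\min(n\lambda^2,\log^2n),
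$$
which eventually exceeds $(2+\epsilon)\log(ep)$. For larger $s$, we have uniformly
$$
\log(1+s\lambda^2)=\{\xi+o(1)\}\log n,\qquad\log(ep/s)\le\{a-1+o(1)\}\log n,
$$
and (3.1) follows from the choice of $\epsilon$. Since $\tau_{ij}\ge|\pi_{ij}|$, (B-2) holds. Theorem 4.1 gives (i) and (ii).

For (iii) we may assume $\gamma<1$. Apply Theorem 4.3 with $d=\lfloor\gamma n\rfloor$ and $\tau^2=\lambda^2/(1-\lambda^2)$. The logarithm of the second term of the bound is at most
$$
\{(1-\gamma)\xi/2-\gamma(a-1)+o(1)\}\,n\log n,
$$
which tends to $-\infty$ when $\gamma>\gamma^*$. ∎

**Proof of Corollary 4.5.** Put $h(s)=s\log(ep/s)/\log(1+s\tau^2)$. If $s\tau^2\le1$, then $h(s)\le2\tau^{-2}\log(ep)$. On $\tau^{-2}\le s\le d$, both $\sqrt s\log(ep/s)$ and $\sqrt s/\log(1+s\tau^2)$ are increasing up to universal factors, so $h(s)\le Ch(d)$. Theorem 4.1(i), with $\lambda=\tau$ and $\epsilon=1/4$, now gives sufficiency.

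Conversely, suppose an estimator succeeds with probability $9/10$ throughout the class. Consider the empty graph and the $p-1$ graphs with a single edge of weight $\tau$ into node $p$, all with $\sigma_i=1$. Each sample distribution has Kullback–Leibler divergence at most $n\tau^2/2$ from the first. Fano's inequality gives $n\ge c\tau^{-2}\log p$.

Next apply Theorem 4.3 with strength $\max(\tau,d^{-1/2})$. It gives
$$
c\,d\log(ep/d)\le Cn+(n-d+1)_+\log\max(1,d\tau^2).
$$
This implies $n\ge cd$. It also implies $n\ge ch(d)$ when $d\tau^2\ge1$. When $d\tau^2<1$, the bound $n\ge ch(d)$ follows from the Fano bound. ∎

## References

Daskalakis, C., Kandiros, V. and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

Gao, M., Tai, W. M. and Aragam, B. (2023). KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models. arXiv:2306.02244.

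Lee, K., Lee, J. and Lin, L. (2019). Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. *Ann. Statist.* 47, 3413–3437.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* 66, 2517–2532.

Rahnama Rad, K. (2011). Nearly sharp sufficient conditions on exact sparsity pattern recovery. *IEEE Trans. Inform. Theory* 57, 4672–4679.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62, 1707–1739.

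Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 2015, 9594–9617.

Shin, D., Kang, B., Lee, I. and Park, G. (2026). Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785.

Shojaie, A. and Michailidis, G. (2010). Penalized likelihood methods for estimation of sparse high-dimensional directed acyclic graphs. *Biometrika* 97, 519–538. Theorem numbers refer to arXiv:0911.5439.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices. *IEEE Trans. Inform. Theory* 56, 2967–2979.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Statist. Soc. B* 76, 217–242.

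Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* 2, 527–550.
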